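\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\newcommand{\E}{\mathrm{E}}
\newcommand{\cP}{\mathcal{P}}

\begin{document}

\title{Optimal Rates for Nonparametric and Varying Coefficient Modal
Regression with a Smoothly Varying Error Density}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\centerline{\sc Summary}
\medskip
Local linear modal regression converges at the rate $n^{-1/4}$. The conditions
under which Yao and Xiang (2016) obtained this rate ask that the error density
and each of its first four derivatives be differentiable in the predictor. This
is a mixed smoothness assumption, and we ask how much it is worth. We show that,
under a uniform version of their conditions, the minimax rate is
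$n^{-1/3}(\log n)^{2/3}$. It is attained by a \emph{multilevel modal regression}
estimator, which applies successively finer corrections to the score in
successively wider predictor windows. We find the exact rate, including the
logarithm, in every dimension and for general orders of smoothness. If the error
density is smooth enough and varies as smoothly as the modal curve, the mode can
be estimated at the optimal rate of mean regression. When the smoothness is
unknown, adaptation can cost a power of $n$, and we characterize the exponents
that one estimator can attain over any finite collection of classes. The results
extend to varying coefficient modal regression.

\bigskip
\noindent{\it Some key words:} Adaptation; Local polynomial regression; Minimax
rate; Mixed smoothness; Modal regression; Varying coefficient model.

\section{Introduction}

Let $(X_i,Y_i)$, $i=1,\ldots,n$, be independent copies of $(X,Y)$, and let $m(x)$
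be the mode of $Y$ given $X=x$. Linear models for $m$ were studied by Lee (1989),
Kemp and Santos Silva (2012), and Yao and Li (2014). For a scalar predictor, Yao
and Xiang (2016) fitted $m$ by a local polynomial, with a bandwidth $h$ for the
predictor and a bandwidth $b$ for the residual. Their local linear estimator has
error of order $(nhb^3)^{-1/2}+h^2+b^2$, which is $n^{-1/4}$ at the best
bandwidths. For $d$ predictors, Chen et al.\ (2016) obtained $n^{-2/(d+7)}$ from a
kernel estimate of the joint density. Feng, Fan and Suykens (2020) analysed
empirical risk minimization. Ota, Kato and Hara (2019) and Zhang, Kato and Ruppert
(2023) obtained dimension-free rates by assuming linear conditional quantiles.

The product $hb^3$ says that a kernel estimator pays for localizing in both
variables at once. However, Condition (A2) of Yao and Xiang (2016) contains
information that their rate does not use. Write $g(t\mid x)$ for the conditional
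density of the error $\epsilon=Y-m(X)$, and $g^{(v)}$ for its $v$th derivative in
$t$. Their condition requires $g^{(v)}(t\mid x)$ to be differentiable in $x$ for
\emph{every} $v\le4$. Thus the fine structure of the peak, which is expensive to
estimate, changes little with $x$. What is the best possible rate under this
condition, and must the two localizations be paid for together?

We answer both questions. Suppose that $m$ has smoothness $s$, and that
$g,g',\ldots,g^{(r+1)}$ have smoothness $\gamma$ in $x$. One pair of bandwidths
and a higher order kernel give the rate $n^{-1/(2+d/s+3/r)}$. We prove that in the
minimax rate the sum $d/s+3/r$ is replaced by the maximum of its two terms as soon
as $\gamma\ge\min(s,dr/3)$. For smaller $\gamma$ it is replaced by a linear
interpolation between the sum and the maximum. A logarithmic factor appears
exactly when $\gamma=dr/3\le s$. The conditions of Yao and Xiang fall on this
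critical set, and the rate for them is $n^{-1/3}(\log n)^{2/3}$. We also show that
two classes can have the same minimax rate while their union has a polynomially
slower one, and we determine when such conflicts occur.

Several ingredients are known. Telescoping sums over pairs of resolutions go back
to Smolyak (1963) and underlie multilevel Monte Carlo methods (Heinrich, 2001).
Neumann (2000), Akakpo (2016), and Cleanthous, Georgiadis and Porcu (2019) used
mixed smoothness for function and density estimation. Hansen (2004) observed that
centering at an estimated mean allows a conditional density to be estimated with
less variance. In our problem the mixed smoothness holds only in coordinates
centered at the unknown curve $m$. The conditional density of $Y$ need not have
it, so results for mixed smoothness classes do not apply directly, and the
centering has to be estimated together with the corrections. As far as we know,
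the rates and the adaptation result below are new.

Section 2 presents the estimator and the main theorems, and Section 3 treats
varying coefficients. Section 4 gives examples and Section 5 a short discussion.
Conditions and proofs are collected in the Appendix.

\section{Multilevel Nonparametric Modal Regression}

We first describe the model and the reason for using several pairs of bandwidths.
We then define the estimator and state its properties.

\subsection{Model introduction}

Let $X$ take values in $[0,1]^d$, and let $\|\cdot\|_\nu$ be the H\"older norm of
order $\nu$ on this cube. Fix $s,\gamma>0$, an integer $r\ge2$ and a constant
$L\geq1$. Let $\cP(s,\gamma,r)$ be the set of laws satisfying Conditions
(C1)--(C4) in the Appendix. The two smoothness conditions are
\[
\|m\|_s\le L,\qquad
\sup_t\|g^{(v)}(t\mid\cdot)\|_\gamma\le L\quad(v=0,\ldots,r+1).
\]
The other two say that the mode is well separated and that the design density is
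bounded above and below. The errors may be skewed and may have no moments.

Conditions (A1)--(A3) of Yao and Xiang (2016) correspond to $d=1$, $\gamma=1$ and
$r=3$, with $s=2$ for the local linear fit. A minimax statement needs uniform
bounds. We therefore take the cube as the neighbourhood in their conditions and
use one constant $L$ for all $t$ and $x$. Their assumption of a differentiable
design density is not needed.

Let $\kappa$ be an even, twice continuously differentiable kernel supported on
$[-1,1]$, with integral one and vanishing moments of orders $1,\ldots,r-1$. The
modal score at bandwidth $b$ and its conditional mean are
\[
\psi_b(t)=-b^{-2}\kappa'(t/b),\qquad \Phi_b(x)=\E\{\psi_b(\epsilon)\mid X=x\}.
\]
The usual bias calculation gives $|\Phi_b(x)|\le Cb^r$. Mixed smoothness gives the
stronger bound $\|\Phi_b\|_\gamma\le Cb^r$. The correction $\Phi_b-\Phi_{2b}$ can
therefore be estimated in a window of width $h$ with bias $O(h^\gamma b^r)$. The
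smaller $b$ is, the noisier the correction, but the wider the window it tolerates.
This suggests the decomposition $\psi_{b_J}=D_0+\cdots+D_J$, where
\[
b_j=2^{-j}b_0,\qquad D_0=\psi_{b_0},\qquad
D_j=\psi_{b_j}-\psi_{b_{j-1}}\quad(j=1,\ldots,J),
\]
with a separate predictor bandwidth $h_j$ for each $D_j$.

\subsection{Computation algorithm}

Fix small constants $\eta$ and $a$, with $1/a$ an integer, and an integer degree
$D\ge\max(s,\gamma)-1$. Let $\phi$ be the standard normal density and
$\phi_a(t)=\phi(t/a)/a$. For $n\ge4$, reserve $\lfloor n/2\rfloor$ observations for
a pilot fit. From the others form disjoint blocks of sizes
\[
n_k=\lfloor n2^{k-K-2}\rfloor,\qquad k=1,\ldots,K,\qquad K=\lfloor\log_2n\rfloor-1.
\]

\begin{description}
\item{\em Pilot step}: Divide $[0,1]^d$ into cubic cells of side $a$. On each
cell, let $\tilde m$ maximize the cell average of $\phi_a(Y_i-\vartheta)$ over
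$\vartheta$ in a fixed finite $a$-net of $[-L,L]$. Let $\tilde\Delta$ be the cell
average of $\phi_a''(Y_i-\tilde m)$. Set $\hat m_0=\tilde m$.

\item{\em Update step}: For $k=1,\ldots,K$, let $i$ range over block $k$ and put
$\hat\epsilon_i=Y_i-\hat m_{k-1}(X_i)$. Let $w_i(x,h)$ be the weights giving the
value at $x$ of the least squares polynomial of degree $D$ fitted in the window
$|X_i-x|_\infty\le h$. Compute
\begin{equation}\label{update}
m_k^*(x)=\sum_iw_i(x,h_0)\hat m_{k-1}(X_i)
-\tilde\Delta(x)^{-1}\sum_{j=0}^J\sum_iw_i(x,h_j)D_j(\hat\epsilon_i).
\end{equation}
Let $\hat m_k(x)$ be the projection of $m_k^*(x)$ onto
$[\tilde m(x)-\eta,\tilde m(x)+\eta]$.
\end{description}

Empty averages and inverses that do not exist are set to zero. We call
$\hat m=\hat m_K$ the multilevel modal regression (MMR) estimator. Each update is a
Newton-type step made of ordinary local polynomial fits. The only nonconvex search
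is over a grid whose size does not grow with $n$.

\subsection{Theoretical properties}

Fix $x_0\in[0,1]^d$, possibly on the boundary. For an estimator $\check m$ and a
set $\cP$ of laws, write
\[
R_n(\check m,\cP)=\sup_{P\in\cP}\big[\E_P\{\check m(x_0)-m(x_0)\}^2\big]^{1/2}.
\]
Our first result bounds the risk for general bandwidths.

\begin{thm}\label{risk}
There is $\eta_0>0$ such that the following holds for each $\eta\in(0,\eta_0]$ and
each sufficiently small $a$. If $h_0,b_0\le\eta$ and $h_1,\ldots,h_J\le1$, then
\[
R_n\{\hat m,\cP(s,\gamma,r)\}\le C\Bigg\{h_0^s+b_J^r+\sum_{j=0}^Jh_j^\gamma b_j^r
+\Bigg(\sum_{j=0}^J\frac1{nh_j^db_j^3}\Bigg)^{1/2}\Bigg\}.
\]
The constants $\eta_0$ and $C$ and the admissible range of $a$ do not depend on
$n$, $x_0$, $J$ or the bandwidths.
\end{thm}

For $J=0$ this is the familiar bound for one pair of bandwidths. For $J>0$, the
narrow predictor bandwidth $h_0$ and the narrow residual bandwidth $b_J$ no longer
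occur in the same variance term.

To optimize the bound, define
\begin{equation}\label{rho}
\rho=\rho(s,\gamma,r)=\max\Big\{\frac3r,\ \frac ds+\frac{3(s-\gamma)_+}{rs}\Big\}
=\frac ds+\frac3r-\frac{3\min(\gamma,s,dr/3)}{rs}.
\end{equation}
Call the parameters \emph{critical} if $\gamma=dr/3\le s$, and put
\[
\delta_n=\begin{cases}
n^{-1/(2+\rho)}(\log n)^{(1+\rho)/(2+\rho)}&\text{in the critical case},\\
n^{-1/(2+\rho)}&\text{otherwise}.
\end{cases}
\]
Let $N=n\log n$ in the critical case and $N=n$ otherwise. Let
$\tau=N^{-1/(2+\rho)}$, so that $\delta_n=\tau N/n$. We use the bandwidths
\begin{equation}\label{band}
h_0=\tau^{1/s},\qquad b_0=\eta\tau^{(s-\gamma)_+/(rs)},\qquad
h_j=(Nb_j^{2r+3})^{-1/(2\gamma+d)}\quad(j=1,\ldots,J),
\end{equation}
where $J$ is the last index with $Nb_J^{2r+3}\ge1$.

\begin{thm}\label{upper}
With the bandwidths (\ref{band}), $R_n\{\hat m,\cP(s,\gamma,r)\}\le C\delta_n$ for
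all large $n$.
\end{thm}

The rate cannot be improved, even over two laws of a very special kind.

\begin{thm}\label{lower}
Let $L$ be sufficiently large. There is $c>0$ such that, for all large $n$, one
can find $P_0,P_1\in\cP(s,\gamma,r)$ with the following properties. Under $P_0$
the modal function is identically zero. Under $P_1$ the error is standard normal
and independent of $X$. Every estimator satisfies
\[
R_n(\check m,\{P_0,P_1\})\ge c\delta_n.
\]
\end{thm}

Hence $\delta_n$ is the minimax rate. In the setting of Yao and Xiang (2016), where
$d=1$,
\begin{equation}\label{main}
\inf_{\check m}R_n\{\check m,\cP(s,1,3)\}\asymp n^{-1/3}(\log n)^{2/3}
\qquad\text{for every }s\ge1.
\end{equation}
The mixed derivatives are responsible for the gain. If $s=2$ and $g^{(3)}$ and
$g^{(4)}$ are only assumed bounded, with the other conditions unchanged, no
estimator improves on $n^{-2/7}$. This is checked after the proof of
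Theorem~\ref{lower}.

When $\gamma\ge\min(s,dr/3)$ we have $\rho=\max(d/s,3/r)$. Apart from the critical
logarithm, $\delta_n$ is then the slower of two classical rates. One is the rate
$n^{-s/(2s+d)}$ of mean regression (Stone, 1980). The other is the rate
$n^{-r/(2r+3)}$ for the mode of a single univariate density (Tsybakov, 1990). In
particular, if $\gamma\ge s$ and $r>3s/d$, then $\delta_n=n^{-s/(2s+d)}$.

We next let the smoothness be unknown. In Theorem~\ref{lower}, $P_1$ has a rough
curve and a perfectly regular error, while $P_0$ has the opposite. The data cannot
tell them apart. As a result, the value of $s$ in one class interacts with the
values of $\gamma$ and $r$ in another. Up to logarithms, this is the only
obstruction to adaptation.

\begin{thm}\label{adapt}
Let $\cP_i=\cP(s_i,\gamma_i,r_i)$, $i=1,\ldots,M$, have a common, sufficiently
large $L$, and let $\alpha_1,\ldots,\alpha_M>0$. If
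\begin{equation}\label{pair}
\min(\alpha_i,\alpha_l)\le\frac1{2+\rho(s_i,\gamma_l,r_l)}
\qquad\text{for all }i,l\in\{1,\ldots,M\},
\end{equation}
then one estimator satisfies $R_n(\check m,\cP_i)=O\{n^{-\alpha_i}(\log n)^2\}$
for all $i$. If (\ref{pair}) fails, there are $c,\beta>0$ such that every
estimator satisfies $\max_in^{\alpha_i}R_n(\check m,\cP_i)\ge cn^\beta$ for all
large $n$.
\end{thm}

The right side of (\ref{pair}) plays the role that the between-class modulus of
Cai and Low (2005) plays for linear functionals. Taking the $\alpha_i$ to be the
minimax exponents gives a dichotomy.

\begin{cor}\label{dich}
Let $L$ be sufficiently large. Over any finite collection of classes that all
satisfy $\gamma\ge\min(s,dr/3)$, one estimator attains all the minimax rates
within a factor $(\log n)^2$. If instead $\gamma<\min(s,dr/3)$, put
$s'=d/\rho(s,\gamma,r)$. Then $\cP(s,\gamma,r)$ and $\cP(s',s',r)$ have the same
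minimax rate, and the minimax rate over their union is slower by a power of $n$.
\end{cor}

\section{Multilevel Varying Coefficient Modal Regression}

Suppose that we also observe $Z_i\in\mathbb R^p$, with $p$ fixed, and that
\[
\mathrm{Mode}(Y\mid Z=z,X=x)=z^\top\theta(x).
\]
This is the varying coefficient model of Yao and Xiang (2016), with $X$ as the
index variable. Let $q(t\mid z,x)$ be the conditional density of
$\epsilon=Y-Z^\top\theta(X)$, and put
\[
G(t\mid x)=\E\{Zq(t\mid Z,x)\mid X=x\},\qquad
\Delta(x)=\E\{ZZ^\top q''(0\mid Z,x)\mid X=x\}.
\]
Let $\mathcal Q(s,\gamma,r)$ be the set of laws satisfying (C4)--(C7) in the
Appendix. We assume that $Z$ is bounded. Apart from $\theta$, only $G^{(r+1)}$ and
$\Delta$ need to be smooth in $x$. They are so if the $q^{(v)}(t\mid z,x)$ and the
conditional density of $Z$, with respect to a finite measure, have uniformly
bounded H\"older norms of order $\gamma$ in $x$. No smoothness in $z$ is required.

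The algorithm changes little. On each cell, $\tilde\theta$ maximizes the average
of $\phi_a(Y_i-Z_i^\top\vartheta)$ over a finite $a$-net of $[-L,L]^p$, and
$\tilde\Delta$ is the average of $Z_iZ_i^\top\phi_a''(Y_i-Z_i^\top\tilde\theta)$.
Starting from $\hat\theta_0=\tilde\theta$, put
$\hat\epsilon_i=Y_i-Z_i^\top\hat\theta_{k-1}(X_i)$ and replace (\ref{update}) by
\begin{equation}\label{vcupdate}
\theta_k^*(x)=\sum_iw_i(x,h_0)\hat\theta_{k-1}(X_i)
-\tilde\Delta(x)^{-1}\sum_{j=0}^J\sum_iw_i(x,h_j)Z_iD_j(\hat\epsilon_i).
\end{equation}
Then $\hat\theta_k(x)$ is the projection of $\theta_k^*(x)$ onto the Euclidean
ball of radius $\eta$ about $\tilde\theta(x)$, and $\hat\theta=\hat\theta_K$.

\begin{thm}\label{vc}
Theorems~\ref{risk}--\ref{adapt} and Corollary~\ref{dich} hold for each coordinate
of $\theta(x_0)$, with $\mathcal Q$ in place of $\cP$ and $\hat\theta$ in place of
$\hat m$. The lower bounds remain valid if the first coordinate of $Z$ is required
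to equal one.
\end{thm}

\section{Examples and Comparison of Rates}

\textbf{Example 1:} Suppose that $g(\cdot\mid x)$ is a finite normal mixture
satisfying (C3). Let its weights, centers and standard deviations have finite
H\"older norms of order $\gamma$, with the standard deviations bounded away from
zero. Then (C2) holds for every $r$, with a suitable $L$. The simulations of Yao
and Xiang (2016) use such mixtures. For $d=1$ and $s=\gamma=2$, the MMR estimator
with $r=7$ and local linear weights converges at the rate $n^{-2/5}$. It does not
use the mixture form.

\medskip\noindent
\textbf{Example 2:} Table~\ref{tab} compares the minimax rate with the rate given
by Theorem~\ref{risk} for $J=0$. The first row is the setting in which the local
linear modal estimator with a Gaussian kernel has rate $n^{-1/4}$. The third and
fourth rows illustrate Corollary~\ref{dich}. Each has minimax rate $n^{-2/7}$, but
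their union is as hard as the class in the last row, which has rate $n^{-1/4}$.

\begin{table}[htb]
\centering
\caption{Rates of convergence at a point.}\label{tab}
\medskip
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{c|ccc}\hline
$(d,s,\gamma,r)$&One pair of bandwidths&MMR (minimax)&Mean regression\\\hline
$(1,2,1,3)$&$n^{-2/7}$&$n^{-1/3}(\log n)^{2/3}$&$n^{-2/5}$\\
$(1,2,2,7)$&$n^{-14/41}$&$n^{-2/5}$&$n^{-2/5}$\\
$(3,2,2,3)$&$n^{-2/9}$&$n^{-2/7}$&$n^{-2/7}$\\
$(3,4,1,3)$&$n^{-4/15}$&$n^{-2/7}$&$n^{-4/11}$\\
$(3,2,1,3)$&$n^{-2/9}$&$n^{-1/4}$&$n^{-2/7}$\\\hline
\end{tabular}
\end{table}

\section{Concluding Remarks}

Under the conditions used to justify local polynomial modal regression, much of
its slow convergence can be avoided. The position of the peak has to be estimated
locally, but the fine shape of the peak can be estimated from much wider windows.
Theorems~\ref{upper} and~\ref{lower} give the exact gain. Theorem~\ref{adapt} gives
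the part of it that survives when the smoothness is unknown.

Our results concern rates, and we have not studied finite sample performance. The
sample splitting is wasteful in the constant, and $\eta$ and $a$ depend on $L$. We
do not claim that the factor $(\log n)^2$ in Theorem~\ref{adapt} is sharp. A
version of the estimator without splitting, together with its limiting
distribution, would be useful for inference.

\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
\renewcommand{\thelem}{A.\arabic{lem}}

For $\nu>0$, let $\ell$ be the largest integer strictly less than $\nu$. The norm
$\|f\|_\nu$ is the maximum of the supremum norms of the partial derivatives of $f$
of orders $0,\ldots,\ell$ and the $(\nu-\ell)$-H\"older constants of those of order
$\ell$. For vector or matrix valued functions we take the maximum over entries.
We write $|\cdot|$ for the Euclidean or operator norm. The conditions below are
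required for all $t$, $z$ and $x$.

\medskip\noindent{\bf Technical Conditions:}
\begin{description}
\item{(C1)} $\|m\|_s\le L$.
\item{(C2)} $g(\cdot\mid x)$ has $r+1$ continuous derivatives, and
$\|g^{(v)}(t\mid\cdot)\|_\gamma\le L$ for $v=0,\ldots,r+1$.
\item{(C3)} $g(0\mid x)-g(t\mid x)\ge L^{-1}\min(t^2,1)$.
\item{(C4)} $X$ has a density on $[0,1]^d$ with values in $[L^{-1},L]$.
\item{(C5)} $\|\theta\|_s\le L$, $|Z|_\infty\le L$, and the eigenvalues of
$\E(ZZ^\top\mid X=x)$ are at least $L^{-1}$.
\item{(C6)} $q(\cdot\mid z,x)$ has $r+1$ continuous derivatives, $|q^{(v)}|\le L$
for $v=0,\ldots,r+1$, and $q(0\mid z,x)-q(t\mid z,x)\ge L^{-1}\min(t^2,1)$.
\item{(C7)} $\|G^{(r+1)}(t\mid\cdot)\|_\gamma\le L$ and $\|\Delta\|_\gamma\le L$.
\end{description}

When $Z\equiv1$, (C1)--(C3) imply (C5)--(C7). We therefore prove the three lemmas
and Theorem~\ref{risk} under (C4)--(C7), for the update (\ref{vcupdate}). By (C6),
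$q'(0\mid z,x)=0$ and $q''(0\mid z,x)\le-2/L$, so the eigenvalues of $\Delta(x)$
are at most $-2/L^2$. Since $r\ge2$, we also have $|q'''|\le L$. The positive
constants $c$ and $C$ may change from line to line. In the lemmas and the proof of
Theorem~\ref{risk} they depend only on $d,p,s,\gamma,r,L,D$ and $\kappa$, and a
subscript marks further dependence on $a$. Afterwards $\eta$ and $a$ are fixed.

\begin{lem}\label{pilot}
With probability at least $1-C_ae^{-c_an}$,
\[
\sup_x\{|\tilde\theta(x)-\theta(x)|+|\tilde\Delta(x)-\Delta(x)|\}
\le Ca^{\min(1/2,s,\gamma)}.
\]
\end{lem}

\begin{proof}
There are finitely many cells $Q$ and net points $\vartheta$, and each cell has
probability at least $a^d/L$. Apply Hoeffding's inequality to the cell counts, and
then conditionally on cell membership. With the stated probability, all the cell
averages of $\phi_a(Y-Z^\top\vartheta)$ and $ZZ^\top\phi_a''(Y-Z^\top\vartheta)$
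are within $a$ of their expectations given $X\in Q$. With
$\zeta=Z^\top\{\vartheta-\theta(X)\}$, these expectations are
\[
\E\{(\phi_a*q)(\zeta\mid Z,X)\mid X\in Q\},\qquad
\E\{ZZ^\top(\phi_a*q'')(\zeta\mid Z,X)\mid X\in Q\}.
\]
Since $q'$ and $q'''$ are bounded, removing the convolutions changes them by at
most $Ca$. Since $\zeta$ is bounded, (C6) gives
$c\zeta^2\le q(0\mid Z,X)-q(\zeta\mid Z,X)\le C\zeta^2$. Put
$F(\vartheta)=\E\{|\vartheta-\theta(X)|^2\mid X\in Q\}$. By (C5) and the
definition of $\tilde\theta$,
\[
F(\tilde\theta)\le C\min_\vartheta F(\vartheta)+Ca,
\]
where the minimum is over the net. On $Q$ the function $\theta$ oscillates by at
most $Ca^{\min(s,1)}$, so $|\tilde\theta-\theta(x)|\le Ca^{\min(1/2,s)}$ for
$x\in Q$. The bound for $\tilde\Delta$ follows because $q''$ is Lipschitz in $t$
and $\Delta$ oscillates by at most $Ca^{\min(\gamma,1)}$ on $Q$.
\end{proof}

The next lemma is a standard property of local polynomial weights.

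\begin{lem}\label{weights}
Fix $x$, $k$ and $h\le1$. There is an event determined by the $X_i$ in block $k$,
of probability at least $1-C/(n_kh^d)$, on which $w_i=w_i(x,h)$ satisfy
\[
\max_i|w_i|\le\frac C{n_kh^d},\qquad\sum_i|w_i|\le C,\qquad
\Big|\sum_iw_if(X_i)-f(x)\Big|\le C\|f\|_\nu h^\nu
\]
for all $f$ and for $\nu\in\{s,\gamma\}$.
\end{lem}

\begin{proof}
Let $U(v)$ be the vector of monomials of degree at most $D$, with first entry one.
Put $v_i=(X_i-x)/h$ and $I_i=1(|v_i|_\infty\le1)$. Then
\[
w_i=\frac{U(0)^\top S^{-1}U(v_i)I_i}{n_kh^d},\qquad
S=\frac1{n_kh^d}\sum_iU(v_i)U(v_i)^\top I_i.
\]
The set $\{v:|v|_\infty\le1,\ x+hv\in[0,1]^d\}$ contains one of the $2^d$
coordinate cubes of side $1/2$ with a vertex at zero. By (C4), the eigenvalues of
$\E S$ therefore lie in $[c,C]$. Each entry of $S$ has variance at most
$C/(n_kh^d)$. By Chebyshev's inequality, $|S-\E S|\le c/2$ with the stated
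probability. On this event $|w_i|\le CI_i/(n_kh^d)$ and
$\sum_i|w_i|\le CS_{11}\le C$. The weights reproduce polynomials of degree $D$, so
Taylor's theorem gives the last bound.
\end{proof}

\begin{lem}\label{score}
Let $\Phi_b(x)=\E\{Z\psi_b(\epsilon)\mid X=x\}$ and
$H(x,e)=\E\{Zq'(Z^\top e\mid Z,x)\mid X=x\}$ for $e\in\mathbb R^p$. Then
\begin{gather}
\|\Phi_b\|_\gamma\le Cb^r,\label{s1}\\
\big|\E\{Z\psi_b(\epsilon-Z^\top e)\mid X=x\}-\Phi_b(x)-H(x,e)\big|\le Cb|e|,
\label{s2}\\
|H(x,e)-\Delta(x)e|\le C|e|^2.\label{s3}
\end{gather}
\end{lem}

\begin{proof}
Suppress $(z,x)$ in $q$. Integration by parts gives
\[
T_b(\zeta):=\int\psi_b(t-\zeta)q(t)\,dt=\int\kappa(v)q'(\zeta+bv)\,dv.
\]
Thus $\Phi_b(x)=\int\kappa(v)G'(bv\mid x)\,dv$. Expand $G'$ at zero. The constant
term is zero, and the terms of degrees $1,\ldots,r-1$ integrate to zero. Hence
\[
\Phi_b(x)=b^r\int\kappa(v)v^r\int_0^1\frac{(1-y)^{r-1}}{(r-1)!}\,
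G^{(r+1)}(ybv\mid x)\,dy\,dv,
\]
and (C7) gives (\ref{s1}). Next, $|T_b'(\zeta)-q''(\zeta)|\le Cb$ for all $\zeta$,
because $q'''$ is bounded. Integrating from zero and using $q'(0)=0$ gives
$|T_b(\zeta)-T_b(0)-q'(\zeta)|\le Cb|\zeta|$. Also
$|q'(\zeta)-q''(0)\zeta|\le C\zeta^2$. In these two bounds take $\zeta=Z^\top e$,
multiply by $Z$, and average given $X=x$. This proves (\ref{s2}) and (\ref{s3}).
\end{proof}

\noindent{\it Proof of Theorem~\ref{risk}.}
Put
\[
B=h_0^s+b_J^r+\sum_jh_j^\gamma b_j^r,\qquad
V=\sum_j\frac1{nh_j^db_j^3},\qquad V_k=\frac n{n_k}V\le2^{K-k+3}V.
\]
Take $\eta\le L^{-2}$, and take $a$ so small that the bound in Lemma~\ref{pilot}
is at most $\eta$. The estimator is always bounded by a constant. The exceptional
event of that lemma therefore adds at most $C_a/n\le C_aV$ to the mean squared
error. From now on we condition on a pilot sample outside this event. Then
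$|\tilde\Delta(x)^{-1}|\le L^2$, and $\theta(x)$ lies in the ball onto which we
project. So $e_k=\hat\theta_k-\theta$ satisfies $|e_0(x)|\le\eta$ and
\begin{equation}\label{proj}
|e_k(x)|\le\min\{2\eta,\ |\theta_k^*(x)-\theta(x)|\},\qquad k\geq1.
\end{equation}
We derive a recursion for $E_k=\sup_x\{\E|e_k(x)|^2\}^{1/2}$.

Fix $k\ge1$ and $x$, and write $w_{ij}=w_i(x,h_j)$. Let $\mathcal F$ be generated
by the earlier blocks and by the $X_i$ in block $k$. Let $\Omega$ be the
intersection of the events in Lemma~\ref{weights} for $h_0,\ldots,h_J$. Since
$b_j\le1$, we have $P(\Omega^c)\le CV_k$.

Consider first the conditional bias on $\Omega$. Put $\Psi_0=\Phi_{b_0}$ and
$\Psi_j=\Phi_{b_j}-\Phi_{b_{j-1}}$ for $j\geq1$. Since
$\hat\epsilon_i=\epsilon_i-Z_i^\top e_{k-1}(X_i)$, Lemma~\ref{score} gives
\[
\E\{Z_iD_j(\hat\epsilon_i)\mid\mathcal F\}
=\Psi_j(X_i)+1(j=0)\Delta(X_i)e_{k-1}(X_i)+A_{ij},\qquad
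|A_{ij}|\le C\eta2^{-j}|e_{k-1}(X_i)|.
\]
For $j\ge1$ this holds because $H$ cancels in the difference and
$b_j\le\eta2^{-j}$. For $j=0$ we also used (\ref{s3}) and $|e_{k-1}|\le2\eta$.
Consequently
\begin{align*}
\E\{\theta_k^*(x)\mid\mathcal F\}-\theta(x)
={}&\Big\{\sum_iw_{i0}\theta(X_i)-\theta(x)\Big\}
-\tilde\Delta(x)^{-1}\sum_{j}\sum_iw_{ij}\Psi_j(X_i)\\
&+\sum_iw_{i0}\{I-\tilde\Delta(x)^{-1}\Delta(X_i)\}e_{k-1}(X_i)
-\tilde\Delta(x)^{-1}\sum_j\sum_iw_{ij}A_{ij}.
\end{align*}
The first term is $O(h_0^s)$ by Lemma~\ref{weights}. By the same lemma and
(\ref{s1}),
\[
\Big|\sum_iw_{ij}\Psi_j(X_i)-\Psi_j(x)\Big|\le Ch_j^\gamma b_j^r,\qquad
\Big|\sum_j\Psi_j(x)\Big|=|\Phi_{b_J}(x)|\le Cb_J^r,
\]
so the second term is $O(B)$. If $w_{i0}\ne0$, then $|X_i-x|_\infty\le h_0\le\eta$,
and hence $|I-\tilde\Delta(x)^{-1}\Delta(X_i)|\le C\eta^{\min(\gamma,1)}$.
Therefore, on $\Omega$,
\begin{equation}\label{bias}
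|\E\{\theta_k^*(x)\mid\mathcal F\}-\theta(x)|\le CB+\sum_i\lambda_i|e_{k-1}(X_i)|,
\qquad\lambda_i=C\eta^{\min(\gamma,1)}\sum_j2^{-j}|w_{ij}|.
\end{equation}
On $\Omega$ we have $\sum_i\lambda_i\le C\eta^{\min(\gamma,1)}$, whatever the value
of $J$. Choose $\eta_0$ so that this is at most $1/2$. The $\lambda_i$ and $\Omega$
depend only on the $X_i$ in block $k$, and these are independent of the function
$e_{k-1}$. Minkowski's inequality, applied conditionally on these $X_i$, gives
\begin{equation}\label{contr}
\E\Big[1_\Omega\Big\{\sum_i\lambda_i|e_{k-1}(X_i)|\Big\}^2\Big]\le E_{k-1}^2/4.
\end{equation}
This step requires no smoothness of $e_{k-1}$.

Consider next the conditional variance. Since $\kappa'(0)=0$ and $\kappa''$ is
bounded, $|D_j(t)|\le Cb_j^{-3}|t|1(|t|\le2b_j)$. For $j\le l$ it follows that
\[
\int|D_j(t)D_l(t)|\,dt\le Cb_j^{-3}=C8^{j-l}b_l^{-3}.
\]
On $\Omega$ we also have $\sum_i|w_{ij}w_{il}|\le C/(n_kh_l^d)$. Given
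$\mathcal F$, the pairs $(Z_i,\hat\epsilon_i)$ are independent, $Z_i$ is bounded,
and the density of $\hat\epsilon_i$ given $Z_i$ is at most $L$. Thus, on $\Omega$,
\begin{equation}\label{var}
\mathrm{tr}\,\mathrm{Cov}\{\theta_k^*(x)\mid\mathcal F\}
\le C\sum_i\int\Big\{\sum_jw_{ij}D_j(t)\Big\}^2dt
\le C\sum_{l}\sum_{j\le l}\frac{8^{j-l}}{n_kh_l^db_l^3}\le CV_k.
\end{equation}

Combine (\ref{proj})--(\ref{var}), using $|e_k(x)|\le2\eta$ on $\Omega^c$. This
gives $E_k\le E_{k-1}/2+CB+CV_k^{1/2}$, and so
\[
E_K\le2^{-K}\eta+2CB+CV^{1/2}\sum_{k=1}^K2^{-(K-k)/2}.
\]
Since $2^{-K}\le4/n\le4V^{1/2}$, the theorem follows. \qed

\bigskip\noindent{\it Proof of Theorem~\ref{upper}.}
Since $\rho\ge3/r$, we have $N\ge\tau^{-(2r+3)/r}$. As $(s-\gamma)_+/s<1$, it
follows that $Nb_0^{2r+3}\to\infty$. For large $n$, therefore, $1\le J\le C\log n$
and Theorem~\ref{risk} applies. By (\ref{rho}) and (\ref{band}),
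\begin{equation}\label{ends}
h_0^s=\tau,\qquad h_0^\gamma b_0^r\le\tau,\qquad(Nh_0^db_0^3)^{-1}\le C\tau^2,
\qquad b_J^r\le CN^{-r/(2r+3)}\le C\tau.
\end{equation}
Put $\xi_j=N^{-\gamma/(2\gamma+d)}b_j^{(dr-3\gamma)/(2\gamma+d)}$ for $j\ge0$. For
$j\ge1$ we have $h_j^\gamma b_j^r=\xi_j$ and $(Nh_j^db_j^3)^{-1}=\xi_j^2$. The risk
is thus at most a constant times
\[
\tau+\sum_{j=1}^J\xi_j+\Big\{\frac Nn\Big(\tau^2+\sum_{j=1}^J\xi_j^2\Big)\Big\}^{1/2}.
\]
In the critical case $\rho=d/\gamma$, so $\xi_j=\tau$, and this expression is
$O(\tau\log n)=O(\delta_n)$. Otherwise $N=n$, and it suffices to show that
$\sum_j\xi_j\le C\tau$.

If $dr<3\gamma$, the $\xi_j$ increase geometrically and $\xi_J\le b_J^r\le C\tau$.
If $dr>3\gamma$, they decrease geometrically, and (\ref{ends}) gives
\[
\xi_0=(h_0^\gamma b_0^r)^{d/(2\gamma+d)}(Nh_0^db_0^3)^{-\gamma/(2\gamma+d)}\le C\tau.
\]
If $dr=3\gamma$ and $\gamma>s$, then $\sum_j\xi_j\le Cn^{-\gamma/(2\gamma+d)}\log n$.
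This is of smaller order than $\tau=n^{-s/(2s+d)}$. \qed

\bigskip\noindent{\it Proof of Theorem~\ref{lower}.}
Let $X$ be uniform under both laws, and let $Y=\mu(X)+N(0,1)$ under $P_1$. We shall
choose $\mu$ and $P_0$ so that $\mu(x_0)\ge c\delta_n$ and the Kullback--Leibler
divergence satisfies $\mathrm{KL}(P_0,P_1)\le1/(2n)$. By Pinsker's inequality, the
two laws of the sample are then within $1/2$ in total variation. Under one of them,
any estimator errs by at least $\mu(x_0)/2$ with probability at least $1/4$, which
proves the theorem.

Let $\Lambda$ be infinitely differentiable and supported on $[-1,1]^d$, with
$0\le\Lambda\le1$ and $\Lambda(0)=1$. Let $c_0>0$ be small. The constants $C$ below
depend on neither $c_0$ nor $L$.

Suppose first that $\gamma>s$ and $\rho>3/r$, so that $\rho=d/s$. Take
$\mu(x)=c_0\tau\Lambda\{(x-x_0)/\tau^{1/s}\}$, and let $Y$ be standard normal and
independent of $X$ under $P_0$. Then $\|\mu\|_s\le Cc_0$ and
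$\mathrm{KL}(P_0,P_1)=\int\mu^2/2\le Cc_0^2/n$. The density $\phi$ satisfies (C2)
and (C3) for large $L$, so this case is complete.

In the remaining cases we choose pairs $(h_j,b_j)$, $j\in\mathcal J$, unrelated to
(\ref{band}), such that
\begin{equation}\label{pairs}
h_j^\gamma b_j^r=\tau,\qquad h_j^db_j^3=\tau^\rho,\qquad
\tau^{1/s}\le h_j\le1,\qquad b_j\le1.
\end{equation}
In the critical case take $(8^{-j/d},2^j\tau^{1/r})$ for all $j\ge0$ with
$8^{-j/d}\ge\tau^{1/s}$. In the noncritical case with $\rho=3/r$, take the single
pair $(1,\tau^{1/r})$. If $\rho>3/r$ and $\gamma\le s$, take the single pair
$(\tau^{1/s},\tau^{(s-\gamma)/(rs)})$. In each case (\ref{pairs}) holds and
$|\mathcal J|\asymp N/n$.

Let $W$ be odd, infinitely differentiable and supported on $[-1,1]$, with
$|W(t)|\le|t|$ everywhere and $W(t)=t$ for $|t|\le1/2$. With
$\Lambda_j(x)=\Lambda\{(x-x_0)/h_j\}$, define
\[
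\mu(x)=c_0\tau\sum_j\Lambda_j(x),\qquad
u(t,x)=c_0\tau\sum_jb_jW(t/b_j)\Lambda_j(x).
\]
Then $\mu(x_0)=c_0\tau|\mathcal J|\asymp c_0\delta_n$ and
$\partial_tu(0,x)=\mu(x)$. Under $P_0$, let $Y$ have conditional density
\[
g_0(t\mid x)=\phi\{t-\mu(x)\}-\phi\{\mu(x)\}u(t,x).
\]

We first check smoothness. We have $\|\Lambda_j\|_\nu\le Ch_j^{-\nu}$ for
$\nu\in\{s,\gamma\}$, and the $h_j$ and $b_j$ are geometric sequences. By
(\ref{pairs}),
\begin{gather*}
\|\mu\|_s\le Cc_0\tau\sum_jh_j^{-s}\le Cc_0,\qquad
\|\mu\|_\gamma\le Cc_0\sum_jb_j^r\le Cc_0,\\
\|\partial_t^vu(t,\cdot)\|_\gamma\le Cc_0\sum_jb_j^{r+1-v}|W^{(v)}(t/b_j)|.
\end{gather*}
For $v\le r$ the last sum is bounded by a geometric series. For $v=r+1$, its $j$th
term vanishes unless $b_j/2<|t|<b_j$, so at most one term is nonzero. Hence
$\|\partial_t^vu(t,\cdot)\|_\gamma\le Cc_0$ for all $t$ and all $v\le r+1$. Bounds
on H\"older norms are preserved, up to constants, by products and by composition
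with functions whose derivatives are all bounded. So $\mu$ satisfies (C1) and $g_0$
satisfies (C2), for small $c_0$ and large $L$.

We next check that $g_0$ is a density with mode zero. It integrates to one because
$u$ is odd in $t$. It is positive for small $c_0$ because $|u|\le Cc_0$ and $u=0$
for $|t|\ge1$. Moreover,
\[
g_0'(0\mid x)=\mu(x)\phi\{\mu(x)\}-\phi\{\mu(x)\}\mu(x)=0.
\]
Thus $f=g_0(\cdot\mid x)-\phi$ satisfies $f'(0)=0$ and $|f|+|f''|\le Cc_0$, which
gives $|f(t)-f(0)|\le Cc_0\min(t^2,1)$. Since
$\phi(0)-\phi(t)\ge0.15\min(t^2,1)$, (C3) holds for small $c_0$ and $L\ge10$.

Finally, for $j\le l$ in $\mathcal J$,
\[
\int|b_jW(t/b_j)\,b_lW(t/b_l)|\,dt\int\Lambda_j\Lambda_l\,dx
\le Cb_j^3h_l^d=C8^{j-l}\tau^\rho.
\]
The density $\phi\{t-\mu(x)\}$ is bounded below on the support of $u$. Therefore
\[
\mathrm{KL}(P_0,P_1)\le\chi^2(P_0,P_1)\le C\iint u^2\,dt\,dx
\le Cc_0^2\tau^{2+\rho}|\mathcal J|\le Cc_0^2/n.
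\]
This is at most $1/(2n)$ for small $c_0$. \qed

\medskip
For the claim following (\ref{main}), use the same construction with $d=1$,
$\tau=n^{-2/7}$ and the single pair $(h,b)=(\tau^{1/2},\tau^{1/3})$. Then $\mu$
satisfies (C1) with $s=2$. For $v\le4$,
$|\partial_t^vu|\le Cc_0\tau b^{1-v}\le Cc_0$. For $v\le2$, the Lipschitz constant
of $\partial_t^vu$ in $x$ is at most $Cc_0\tau b^{1-v}/h\le Cc_0$. The divergence
is at most $Cc_0^2\tau^2hb^3=Cc_0^2/n$, so the lower bound is of order $\tau$.

\bigskip\noindent{\it Proof of Theorem~\ref{adapt}.}
Suppose that (\ref{pair}) fails for $(i,l)$. Apply Theorem~\ref{lower} with the
parameters $(s_i,\gamma_l,r_l)$. The law $P_1$ lies in $\cP_i$ because its error is
standard normal. The law $P_0$ lies in $\cP_l$ because its modal function is zero.
This proves the second assertion, with
$\beta=\min(\alpha_i,\alpha_l)-1/\{2+\rho(s_i,\gamma_l,r_l)\}$.

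Now assume (\ref{pair}), and order the classes so that
$1/2>\alpha_1\ge\cdots\ge\alpha_M$. Choose $\kappa$, $D$, $\eta$ and $a$ so that
Theorem~\ref{risk} applies to all $M$ classes. We first construct, for each $l$, an
estimator $\hat m^{[l]}$ with
\begin{equation}\label{union}
R_n(\hat m^{[l]},\cP_1\cup\cdots\cup\cP_l)\le Cn^{-\alpha_l}\log n.
\end{equation}
In this proof put $\tau=n^{-\alpha_l}$, $\bar\rho=1/\alpha_l-2$ and
$\sigma=\min_{i\le l}s_i$. By (\ref{pair}) and the ordering,
$\bar\rho\ge\rho(\sigma,\gamma_i,r_i)$ for every $i\le l$. Let $\hat m^{[l]}$ be
the MMR estimator with
\[
h_j=8^{j/d}\tau^{1/\sigma},\qquad b_0=\eta\tau^{(\bar\rho-d/\sigma)/3},
\]
where $J$ is the last index with $h_J\le1$. Then $J\le C\log n$ and
$h_j^db_j^3=\eta^3\tau^{\bar\rho}$. Each variance term is thus $O(\tau^2)$, and
$b_J^3\le8\tau^{\bar\rho}$. For $i\le l$, the two entries of the maximum in
(\ref{rho}) give $b_J^{r_i}\le C\tau$ and $h_0^{\gamma_i}b_0^{r_i}\le\tau$,
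respectively. The sequence $h_j^{\gamma_i}b_j^{r_i}$ is geometric and is at most
$C\tau$ at both ends, hence throughout. Also $h_0^{s_i}\le\tau$.
Theorem~\ref{risk} now gives (\ref{union}).

We combine these estimators by the method of Lepski (1990), in the interval form of
Goldenshluger and Nemirovski (1997). Form $T=\lceil16\log n\rceil$ disjoint groups
of $\lfloor n/T\rfloor$ observations. Let $\bar m_l$ be the median of the $T$
values of $\hat m^{[l]}(x_0)$ computed from these groups, and put
$t_l=n^{-\alpha_l}(\log n)^2$. On $\cP_1\cup\cdots\cup\cP_l$, each value has root
mean squared error $O\{n^{-\alpha_l}(\log n)^{3/2}\}$. For large $n$ it is
therefore within $t_l$ of $m(x_0)$ with probability at least $3/4$. By Hoeffding's
inequality, the interval $\mathcal I_l=[\bar m_l-t_l,\bar m_l+t_l]$ misses $m(x_0)$
with probability at most $e^{-T/8}\le n^{-2}$.

Let $\hat l$ be the least $l$ for which $\mathcal I_l\cap\cdots\cap\mathcal I_M$ is
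nonempty, and let $\check m(x_0)$ be the midpoint of that intersection. If
$P\in\cP_i$, then with probability at least $1-Mn^{-2}$ all of
$\mathcal I_i,\ldots,\mathcal I_M$ contain $m(x_0)$. On this event $\hat l\le i$,
so $\check m(x_0)\in\mathcal I_i$ and the error is at most $2t_i$. The error is
always bounded by a constant, because $\check m(x_0)\in\mathcal I_M$. Hence
$R_n(\check m,\cP_i)\le2t_i+C/n$. \qed

\bigskip\noindent{\it Proof of Corollary~\ref{dich}.}
For $\gamma<s$, the second entry of the maximum in (\ref{rho}) is the weighted mean
\begin{equation}\label{mean}
\frac\gamma s\cdot\frac d\gamma+\Big(1-\frac\gamma s\Big)\frac3r.
\end{equation}
For the first assertion, put $\rho_i=\max(d/s_i,3/r_i)$. By Theorem~\ref{adapt} it
is enough to show that $\rho(s_i,\gamma_l,r_l)\le\max(\rho_i,\rho_l)$. If
$s_i\le\gamma_l$, the left side equals $\max(d/s_i,3/r_l)$. If $s_i>\gamma_l$, it
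is at most $\max(d/\gamma_l,3/r_l)$ by (\ref{mean}). This is at most $\rho_l$
because $\gamma_l\ge\min(s_l,dr_l/3)$.

For the second assertion, (\ref{mean}) gives $3/r<\rho<d/\gamma$, where
$\rho=\rho(s,\gamma,r)$. Thus $\gamma<s'<dr/3$, neither class is critical, and
$\rho(s',s',r)=\rho$. On the other hand,
$\rho(s',\gamma,r)=\rho+3(s'-\gamma)/(rs')>\rho$. So (\ref{pair}) fails for
$\alpha_1=\alpha_2=1/(2+\rho)$. \qed

\bigskip\noindent{\it Proof of Theorem~\ref{vc}.}
Theorem~\ref{risk} was proved under (C4)--(C7), and Theorem~\ref{upper} follows
from it. For the lower bound in coordinate $l$, let $(X,Y')$ have one of the two
laws in Theorem~\ref{lower}, with modal function $m$ and error density $g$. Let
$Z=(Z^{(1)},\ldots,Z^{(p)})^\top$ be independent of $(X,Y')$, where $Z^{(1)}=1$ and
the other coordinates are independent symmetric signs. Put $Y=Z^{(l)}Y'$. The
$l$th coefficient is then $m$, and the other coefficients are zero. Moreover,
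\[
q(t\mid z,x)=g(z^{(l)}t\mid x),\qquad\E(ZZ^\top\mid X)=I,\qquad
\Delta(x)=g''(0\mid x)I.
\]
Thus (C4)--(C7) hold, and the divergence between the two laws is unchanged. The
first law has $\theta=0$, and the second has a standard normal error independent of
$(Z,X)$. This gives Theorem~\ref{lower} for $\mathcal Q$. The proofs of
Theorem~\ref{adapt} and Corollary~\ref{dich} use only Theorems~\ref{risk}
and~\ref{lower} and the boundedness of the estimator, so they apply to each
coordinate. \qed

\end{document}
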